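\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}
\def\dom{{\rm dom}\,}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minibatch Newton projection algorithms with fourth-root round complexity for convex inequalities with self-concordant barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel solution of a possibly infinite system of convex inequalities whose members can be sampled. We assume that each constraint has a $\nu$-self-concordant barrier and that a bound $R$ on the initial distance to the solution set is known. In one round, our algorithm evaluates smoothed projections and their Jacobians for a minibatch and solves one linear system, in exact arithmetic. We prove that $\tilde O(\nu^{1/4}(R/\epsilon)^{1/2})$ rounds give expected infeasibility at most $\epsilon$. Under linear regularity with constant $c$, the algorithm converges linearly, using $\tilde O((\nu c)^{1/4})$ expected rounds per halving of the error. In both cases the number of samples is within a constant factor of the known bound for the single-sample projection method. The bounds do not involve the dimension or the angles between constraints. For linear inequalities a round has polylogarithmic arithmetic depth, and the results improve the dimension-free bounds $(R/\epsilon)^{2/3}$ and $c^{1/3}$ that follow from ball acceleration. The rate $(R/\epsilon)^{1/2}$ also holds for minimizing the mean violation of a finite inconsistent linear system, if $R$ bounds both the distance to a minimizer and the initial root-mean-square violation.
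\end{abstract}

\section{Introduction}
\noindent Large systems of convex inequalities arise in robust control, signal recovery and classification. A standard way to solve them is to sample one constraint and move toward it \cite{Pol01}. For constraints with subgradients of norm at most one, this takes $O(R^2/\epsilon^2)$ steps to reach mean violation $\epsilon$ from initial distance $R$. Under a linear regularity condition with constant $c$, it takes $O(c)$ steps to halve the distance to the solution set. These steps are sequential, and minibatch methods try to replace them by fewer parallel ones \cite{NRP19,NN19}. Necoara and Nedi\'c \cite{NN19} showed that averaging $N$ steps and extrapolating multiplies both bounds by $1/N+(1-1/N)L$. Here $L\le1$ measures how strongly the individual steps are aligned. Their speedup is therefore at most $1/L$, however large the minibatch is.

\noindent Two later developments give speedups for every value of $L$. For projections, momentum reduces the number of rounds to the square root of the single-sample bound \cite{WS21,GD26}. For linear inequalities, Newton steps combined with ball acceleration \cite{CJJ20} reduce it to the cube root, that is, to $(R/\epsilon)^{2/3}$ and $c^{1/3}$. The exponent $2/3$ is optimal for methods that access the objective only through a ball optimization oracle \cite{CJJ20}. We know of no better dimension-free bound for this problem.

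\noindent \textit{Contributions}. We show that the fourth root is attainable. We consider constraints with $\nu$-self-concordant barriers, such as halfspaces, second-order cone constraints and linear matrix inequalities, and we assume that $R$ is known. A round consists of one smoothed projection and its Jacobian for each sampled constraint, followed by one linear solve. We prove the following.
\begin{itemize}
\item For a feasible system, a minibatch of size $N$ gives the accuracy guaranteed for $N$ sequential projections, up to a constant factor, in $\tilde O((\nu N)^{1/4})$ rounds. Accuracy $\epsilon$ thus takes $\tilde O(\nu^{1/4}(R/\epsilon)^{1/2})$ rounds (Theorem~\ref{th-sub}).
\item Under linear regularity, each halving of the root-mean-square error bound takes $O(c)$ samples and $\tilde O((\nu c)^{1/4})$ expected rounds (Theorem~\ref{th-lin}).
\item The mean violation of a finite, possibly inconsistent, linear system can be minimized to accuracy $\epsilon$ in $\tilde O((R/\epsilon)^{1/2})$ rounds. Here $R$ bounds the distance to a minimizer and the initial root-mean-square violation (Theorem~\ref{th-inf}).
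\end{itemize}
Two effects combine to give these rates. A proximal term on the multipliers enlarges the region in which Newton's method is fast. An anchoring term makes the second differences of the iterates so small that, on average, linear extrapolation lands in this region. The gain is in the number of sequential rounds. A round takes more arithmetic than a subgradient step.

\noindent \textit{Content}. Section~\ref{sec-prob} states the problem and two preliminary results. Section~\ref{sec-anp} analyzes the method on a fixed finite family and discusses related work. Section~\ref{sec-mini} derives the rates for random minibatches and for inconsistent systems. Section~\ref{sec-concl} concludes.

\noindent \textit{Notation}. Vectors carry the Euclidean norm and linear maps the operator norm. We write $u^+=\max(u,0)$, and $D^jf(x)[h]$ for the $j$th derivative of $f$ at $x$ along $h$. Constants in $O(\cdot)$ are absolute, and $\tilde O(u)$ means $O(u\ln^{O(1)}(2+u))$. A proper closed convex function $\phi$ is \emph{self-concordant} if it has an open domain, is $C^3$ there, and satisfies $|D^3\phi(s)[h]|\le 2(D^2\phi(s)[h])^{3/2}$.

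\section{Problem, assumptions and preliminaries}\label{sec-prob}
\noindent Let $\omega\in\Omega$ have distribution $\pi$, and let all problem data be measurable in $\omega$. We seek a point of
\[
X^*=\{x\in\R^n \mid g_\omega(x)\le0\ \ \forall\omega\in\Omega\},\qquad g_\omega(x)=\dist(A_\omega x,K_\omega).
\]
Infeasibility is measured by $G(x)=\EXP{g_\omega(x)}$, as in \cite{NN19}, and by the larger quantity $\rho(x)=(\EXP{g_\omega(x)^2})^{1/2}$.

\begin{assumption}\label{as-1}
Each $A_\omega$ is a linear map into a Euclidean space, with $\|A_\omega\|\le1$, and each $K_\omega$ is nonempty, closed and convex. We are given $\nu\ge1$ and self-concordant functions $\phi_\omega$ such that
\begin{equation}\label{eq-bar}
\la\nabla\phi_\omega(s),u-s\ra\le\nu\qquad\forall s\in\dom\phi_\omega,\ u\in K_\omega .
\end{equation}
\end{assumption}

\begin{assumption}\label{as-2}
The set $X^*$ is nonempty, and $\dom\phi_\omega\subseteq K_\omega$ for all $\omega$.
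\end{assumption}

\noindent Every $\nu$-self-concordant barrier of $K_\omega$ meets these conditions on $\phi_\omega$ \cite[Section 2.3]{NN94}. One can take $\nu=1$ for a halfspace, $\nu=2$ for a second-order cone, and $\nu=m$ for a linear matrix inequality of order $m$. The parameter $\nu$ refers to a single constraint, and $X^*$ may have empty interior. The next condition is needed only for linear convergence.

\begin{assumption}\label{as-3}
There is a known $c\ge1$ such that $\dist^2(x,X^*)\le c\,\rho(x)^2$ for all $x\in\R^n$.
\end{assumption}

\noindent To compare with \cite{NN19}, suppose that the constraint sets are level sets of $M_g$-Lipschitz convex functions which satisfy the regularity condition of that paper on $\R^n$ with constant $c'$. Take these sets as $K_\omega$, and $A_\omega=I$. Then Assumption~\ref{as-3} holds with $c=c'M_g^2$, the constant that governs the single-sample rate in \cite{NN19}.

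\noindent For $\beta>0$, define the Moreau envelope
\[
f_\omega^\beta(u)=\min_s\left\{\tfrac12\|s-u\|^2+\beta\phi_\omega(s)\right\}.
\]
We call the unique minimizer $p_\omega^\beta(u)$ the \emph{smoothed projection} of $u$. It satisfies
\begin{equation}\label{eq-prox}
\nabla f_\omega^\beta(u)=u-p_\omega^\beta(u)=\beta\nabla\phi_\omega(p_\omega^\beta(u)).
\end{equation}
For a linear inequality $\la a,x\ra+b\le0$ with $\|a\|\le1$, take $Ax=\la a,x\ra$, $K=(-\infty,-b]$ and $\phi(s)=-\ln(-s-b)$. Then
\begin{equation}\label{eq-chks}
\nabla f^\beta(u)=\tfrac12\left(u+b+\sqrt{(u+b)^2+4\beta}\right).
\end{equation}
The same formula, with a matrix square root, applies to linear matrix inequalities.

\noindent In one \emph{round} we may evaluate $\nabla f_\omega^\beta$ and $\nabla^2f_\omega^\beta$ at one point for each constraint of the batch, assemble a gradient and a Hessian from the results, and solve one positive definite $n\times n$ linear system. Arithmetic is exact. For $N$ linear inequalities, a round takes polynomially many arithmetic operations, comparisons and square roots, and has depth $O(\ln^2(2nN))$, by \eqref{eq-chks} and parallel matrix inversion \cite{Csa76}.

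\noindent The first lemma shows that $f^\beta_\omega$ is quasi-self-concordant in the sense of \cite{Bac10}. Its Hessian changes little over distances smaller than $\sqrt\beta$.

\begin{lemma}\label{lem-env}
Let $\phi$ be self-concordant and let $f=f^\beta$ be its envelope. Then $f$ is $C^3$, $0\preceq\nabla^2f\preceq I$, and
\[
|D^3f(u)[h]|\le 2\beta^{-1/2}\|h\|\,D^2f(u)[h].
\]
\end{lemma}
\begin{IEEEproof}
Put $s=p^\beta(u)$, $H=\nabla^2\phi(s)$ and $k=(I+\beta H)^{-1}h$. By \eqref{eq-prox} and the inverse function theorem, $p^\beta$ is $C^2$ with Jacobian $(I+\beta H)^{-1}$. Hence $\nabla^2f(u)=I-(I+\beta H)^{-1}$, and
\[
D^2f(u)[h]=\|h-k\|^2+\beta\la Hk,k\ra,\qquad D^3f(u)[h]=\beta D^3\phi(s)[k].
\]
Thus $|D^3f(u)[h]|\le2\beta\la Hk,k\ra^{3/2}\le2\beta^{-1/2}(D^2f(u)[h])^{3/2}$. Finally, $D^2f(u)[h]\le\|h\|^2$.
\end{IEEEproof}

\noindent Our subproblems will be $C^3$ functions $P:\R^n\to\R$ with
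\begin{equation}\label{eq-P}
I\preceq\nabla^2P\preceq MI,\qquad |D^3P(x)[h]|\le\frac2r\|h\|\,D^2P(x)[h].
\end{equation}
We minimize them by a variant of Doikov's dual Newton method \cite{Doi23}, denoted \texttt{DN}. It takes a point $v_0$ and a tolerance $\delta\in(0,r]$. At stage $j\ge0$, it returns $v_j$ if $\|\nabla P(v_j)\|\le\delta$. Otherwise it sets
\[
\lambda_j=4\|\nabla P(v_j)\|/r,\qquad Q_j(v)=P(v)+\tfrac{\lambda_j}2\|v-v_j\|^2,
\]
and takes full Newton steps on $Q_j$ from $v_j$. The first iterate $v$ with
\begin{equation}\label{eq-stop}
\|\nabla Q_j(v)\|\le\|\nabla P(v)\|/(2M)
\end{equation}
becomes $v_{j+1}$. The following proof adapts the argument of \cite{Doi23} to this stopping rule.

\begin{lemma}\label{lem-dn}
Let $P$ satisfy \eqref{eq-P} and have minimizer $v^*$. Put $\Delta=\|v_0-v^*\|$ and $\ell=\ln(8Mr/\delta)$. Then \texttt{DN} stops after $O((\Delta^2/r^2+\ell)\ln\ell)$ Newton steps.
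\end{lemma}
\begin{IEEEproof}
Write $g^j=\nabla P(v_j)$. Fix a stage with $\|g^j\|>\delta$, and put $\lambda=\lambda_j$ and $\chi=1+M/\lambda\le1+Mr/\delta$. Since $\nabla^2Q_j\succeq\lambda I$, condition \eqref{eq-P} shows that $Q_j/(\lambda r^2)$ is self-concordant. Its Newton decrement at $v$ is
\[
\zeta=\left(\la\xi,\nabla^2Q_j(v)^{-1}\xi\ra/(\lambda r^2)\right)^{1/2},\qquad \xi=\nabla Q_j(v).
\]
At $v_j$ we have $\zeta\le\|g^j\|/(\lambda r)=1/4$. A full Newton step takes a decrement $\zeta<1$ to at most $(\zeta/(1-\zeta))^2$ \cite[Section 4.1]{Nes04}. After $l$ steps, therefore, $\zeta\le2^{-2^l}$.

Suppose that \eqref{eq-stop} fails at $v$. Then $\lambda\|v-v_j\|=\|\xi-\nabla P(v)\|\le3M\|\xi\|$, so
\[
\|g^j\|=\|\nabla Q_j(v_j)\|\le\|\xi\|+(M+\lambda)\|v-v_j\|\le4M\chi\|\xi\|.
\]
We also have $\|\xi\|\le\sqrt\chi\,\lambda r\zeta=4\sqrt\chi\,\|g^j\|\zeta$. Hence $\zeta\ge1/(16M\chi^{3/2})$. It follows that each stage takes $O(\ln\ell)$ steps.

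Now take $v=v_{j+1}$, so that $v_j-v_{j+1}=(g^{j+1}-\xi)/\lambda$. By \eqref{eq-stop}, $\|\xi\|\le\|g^{j+1}\|/2$ and $\|\xi\|\le\|v_{j+1}-v^*\|$. Strong convexity then gives $\la g^{j+1}-\xi,v_{j+1}-v^*\ra\ge0$. Expanding the square,
\[
\|v_j-v^*\|^2\ge\|v_{j+1}-v^*\|^2+\frac{r^2}{64}\,\frac{\|g^{j+1}\|^2}{\|g^j\|^2}.
\]
Sum over the first $J$ stages and apply the arithmetic--geometric mean inequality:
\[
\|g^J\|\le\left(\frac{64\Delta^2}{Jr^2}\right)^{J/2}\|g^0\|.
\]
For $J\ge256\Delta^2/r^2$, this is at most $2^{-J}M\Delta$. So there are $O(\Delta^2/r^2+\ell)$ stages.
\end{IEEEproof}

\section{Anchored Newton projection method}\label{sec-anp}
\noindent In this section $\Omega=\{1,\dots,N\}$, with probabilities $\pi_i>0$, and only Assumption~\ref{as-1} is imposed. Given $\bar x\in\R^n$, $R>0$ and $\Lambda\ge1$, we approximate the point
\begin{equation}\label{eq-target}
\hat x=\arg\min_x\Big\{\tfrac12\|x-\bar x\|^2+\Lambda\sum_{i=1}^N\pi_if_i^\sigma(A_ix)\Big\},\qquad\sigma=\frac{R^2}{\nu\Lambda}.
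\end{equation}
This is a soft projection of $\bar x$ onto all $N$ constraints at once. The parameters are
\begin{gather*}
\eta=\Lambda^{-1/2},\qquad \alpha=\tfrac14(\nu\Lambda)^{-1/4},\qquad\theta=1-2\alpha,\qquad\mu=\eta R^2/\nu,\\
T=\left\lceil\frac1\alpha\ln\frac3{\alpha\eta}\right\rceil,\qquad\gamma_t=\frac{2\alpha}\eta(1-\alpha)^{(T-t)^+},\\
M=1+\Lambda,\qquad r=\alpha^{3/2}R,\qquad\delta=\alpha^2\eta R.
\end{gather*}
They satisfy $\sigma=\eta\mu$, $\alpha\le1/4$, $\alpha T\ge1$, $\delta\le r$ and $\gamma_1\le\alpha^2$. The anchored Newton projection (\texttt{ANP}) algorithm is as follows.

\begin{center}
\framebox{\parbox{0.93\linewidth}{
\begin{center}\textbf{Algorithm \texttt{ANP}$(\bar x,R,\Lambda)$}\end{center}
Set $x_{-1}=x_0=\bar x$ and $y_0^i=0$ for all $i$. For $t=1,\dots,2T$ do:
\begin{align*}
&P_t(x)=\tfrac12\|x-\theta x_{t-1}-2\alpha\bar x\|^2+\gamma_t^2\sum_{i=1}^N\pi_if_i^{\mu/\gamma_t}\big(A_ix+\theta y^i_{t-1}/\gamma_t\big),\\
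&x_t=\text{the output of \texttt{DN} on $P_t$, started at }2x_{t-1}-x_{t-2},\\
&y_t^i=\gamma_t\nabla f_i^{\mu/\gamma_t}\big(A_ix_t+\theta y^i_{t-1}/\gamma_t\big)\qquad\text{for }i=1,\dots,N.
\end{align*}
Return $x_{2T}$.
}}
\end{center}

\noindent We have $\gamma_t^2\le\Lambda$ and
\begin{equation}\label{eq-radius}
\frac\mu{\gamma_t}\ge\frac{R^2}{2\alpha\nu\Lambda}=128\,\alpha^3R^2\ge r^2 .
\end{equation}
By Lemma~\ref{lem-env} and $\|A_i\|\le1$, each $P_t$ satisfies \eqref{eq-P}. Every call of \texttt{DN} therefore terminates. Relation \eqref{eq-radius} also explains the choice of $\alpha$. The Hessian is stable over distances $R/\sqrt{\alpha\nu\Lambda}$, and we will show that the extrapolation error is of order $\alpha^{3/2}R$ on average. These lengths agree when $\alpha^{-4}$ is of order $\nu\Lambda$.

\subsection{Convergence analysis}
\noindent For tuples $y=(y^1,\dots,y^N)$ we use the inner product $\la y,s\ra=\sum_i\pi_i\la y^i,s^i\ra$. Put $\A x=(A_ix)_i$, so that $\A^*y=\sum_i\pi_iA_i^Ty^i$ and $\|\A\|\le1$. Let $\mathcal G$ be the set of all pairs $(z,w)$ of the form
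\[
z=(x-\bar x,\,y),\qquad w=(\A^*y,\,s-\A x),\qquad y^i=\mu\nabla\phi_i(s^i),
\]
where $x\in\R^n$ and $s^i\in\dom\phi_i$. This set is monotone, because for any two of its pairs
\begin{equation}\label{eq-mono}
\la w-w',z-z'\ra=\la s-s',y-y'\ra\ge0.
\end{equation}

\noindent For the target \eqref{eq-target}, put
\[
\hat s^i=p_i^\sigma(A_i\hat x),\qquad\hat y=(\A\hat x-\hat s)/\eta,\qquad\hat z=(\hat x-\bar x,\hat y).
\]
By \eqref{eq-prox}, $\hat y^i=\mu\nabla\phi_i(\hat s^i)$. The optimality condition for \eqref{eq-target} is $\A^*\hat y=-\eta(\hat x-\bar x)$. Hence $(\hat z,-\eta\hat z)\in\mathcal G$.

\noindent For the iterates, put $s_t^i=p_i^{\mu/\gamma_t}(A_ix_t+\theta y^i_{t-1}/\gamma_t)$. Again by \eqref{eq-prox}, $y_t^i=\mu\nabla\phi_i(s_t^i)$ and $y_t+\gamma_t(s_t-\A x_t)=\theta y_{t-1}$. Moreover, $\nabla P_t(x_t)=x_t-\bar x-\theta(x_{t-1}-\bar x)+\gamma_t\A^*y_t$. Thus $(x_t,s_t)$ defines a pair $(z_t,w_t)\in\mathcal G$ with
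\begin{equation}\label{eq-iter}
z_t+\gamma_tw_t=\theta z_{t-1}+e_t,\qquad e_t=(\nabla P_t(x_t),0),\qquad\|e_t\|\le\delta,
\end{equation}
for $t\ge1$, where $z_0=0$. Our estimates involve
\[
B=\max\{R,\ \rho(\bar x),\ \|\hat z\|\},
\]
which the algorithm does not need to know.

\begin{lemma}\label{lem-bound}
Let Assumption~\ref{as-1} hold. Then $\|z_t\|\le3B$ for all $t$, $\|z_{2T}-\hat z\|\le\eta B/4$, and $\|z_1\|^2\le8\alpha^2B^2$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq-mono} and \eqref{eq-iter},
\[
\|z_t-\hat z\|\le\|z_t-\hat z+\gamma_t(w_t+\eta\hat z)\|\le\theta\|z_{t-1}-\hat z\|+(2\alpha-\gamma_t\eta)\|\hat z\|+\delta .
\]
Since $0\le2\alpha-\gamma_t\eta\le1-\theta$, induction gives $\|z_t-\hat z\|\le B+\delta/(2\alpha)$. As $\delta/(2\alpha)\le\eta B/8$, the first claim follows. For $t\ge T$ the middle term vanishes, so
\[
\|z_{2T}-\hat z\|\le\theta^TB+\delta/(2\alpha)\le\eta B/12+\eta B/8\le\eta B/4 .
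\]
For $t=1$, the first component of \eqref{eq-iter} gives $\|x_1-\bar x\|\le\delta+3\gamma_1B\le\alpha B$. Let $u^i$ be the projection of $A_i\bar x$ onto $K_i$. Then $\|\A x_1-u\|\le\alpha B+\rho(\bar x)\le2B$. The second component of \eqref{eq-iter} and \eqref{eq-bar} yield
\[
\|y_1\|^2=\gamma_1\la y_1,\A x_1-u\ra+\gamma_1\la y_1,u-s_1\ra\le\alpha^2(6B^2+\mu\nu)\le7\alpha^2B^2,
\]
which proves the last claim.
\end{IEEEproof}

\noindent The next lemma is the main estimate. The increments of the iterates have size $\alpha B$, and their changes are smaller, on average, by a further factor $\sqrt\alpha$.

\begin{lemma}\label{lem-second}
Let Assumption~\ref{as-1} hold. Put $d_0=0$ and $d_t=z_t-z_{t-1}$ for $t\ge1$. Then
\[
\sum_{t=1}^{2T}\|d_t-d_{t-1}\|^2\le1600\,\alpha^3TB^2 .
\]
\end{lemma}
\begin{IEEEproof}
For $1\le t<2T$, write two consecutive instances of \eqref{eq-iter} as
\[
\gamma_{t+1}w_{t+1}=-d_{t+1}-2\alpha z_t+e_{t+1},\qquad\gamma_tw_t=-\theta d_t-2\alpha z_t+e_t .
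\]
With $\kappa_t=\gamma_{t+1}/\gamma_t\in\{1,1/(1-\alpha)\}$, we get $\gamma_{t+1}(w_{t+1}-w_t)=\tilde d_t-d_{t+1}$, where
\[
\tilde d_t=\kappa_t\theta d_t+2\alpha(\kappa_t-1)z_t+e_{t+1}-\kappa_te_t .
\]
Monotonicity gives $\la\tilde d_t-d_{t+1},d_{t+1}\ra\ge0$, that is,
\begin{equation}\label{eq-firm}
\|d_{t+1}\|^2+\|d_{t+1}-\tilde d_t\|^2\le\|\tilde d_t\|^2 .
\end{equation}
We have $1-2\alpha\le\kappa_t\theta\le1-\alpha$ and $\kappa_t-1\le4\alpha/3$. By Lemma~\ref{lem-bound},
\[
\|\tilde d_t-\kappa_t\theta d_t\|\le8\alpha^2B+\tfrac73\delta\le11\alpha^2B .
\]
Consequently,
\begin{equation}\label{eq-tilde}
\|\tilde d_t\|\le(1-\alpha)\|d_t\|+\alpha\,(11\alpha B).
\end{equation}
Since $\|d_1\|^2\le8\alpha^2B^2$, relations \eqref{eq-firm} and \eqref{eq-tilde} give $\|d_t\|\le11\alpha B$ for all $t$. Hence
\[
\|\tilde d_t-d_t\|\le2\alpha\|d_t\|+11\alpha^2B\le33\alpha^2B .
\]
By \eqref{eq-tilde} and convexity of the square, $\|\tilde d_t\|^2\le\|d_t\|^2+121\alpha^3B^2$. With this bound, \eqref{eq-firm} telescopes:
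\[
\sum_{t=1}^{2T-1}\|d_{t+1}-\tilde d_t\|^2\le8\alpha^2B^2+242\,\alpha^3TB^2 .
\]
The sum in the statement is therefore at most
\[
8\alpha^2B^2+2\left(8\alpha^2B^2+242\,\alpha^3TB^2\right)+4T(33\alpha^2B)^2 .
\]
The inequalities $\alpha T\ge1$ and $4\alpha\le1$ complete the proof.
\end{IEEEproof}

\noindent For $u\ge1$ define
\[
\T(u)=C_0\,u^{1/4}\ln^2(8u)\,\ln\ln(8u),
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{th-core}
Let Assumption~\ref{as-1} hold for a finite family, and let $R>0$ and $\Lambda\ge1$. Then \texttt{ANP}$(\bar x,R,\Lambda)$ uses at most $(B/R)^2\,\T(\nu\Lambda)$ rounds, and its output satisfies
\[
\|x_{2T}-\hat x\|\le\frac B{4\sqrt\Lambda}.
\]
\end{theorem}
\begin{IEEEproof}
The accuracy follows from Lemma~\ref{lem-bound}. Let $\Delta_t$ be the distance from $2x_{t-1}-x_{t-2}$ to the minimizer of $P_t$. By strong convexity, $x_t$ is within $\delta\le r$ of this minimizer. Hence $\Delta_t\le\|d_t-d_{t-1}\|+r$. Lemma~\ref{lem-second} and $r^2=\alpha^3R^2$ give
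\[
\sum_{t=1}^{2T}\Delta_t^2/r^2=O(TB^2/R^2).
\]
By Lemma~\ref{lem-dn}, the total number of rounds is $O(T(B^2/R^2+\ell)\ln\ell)$. Here $\ell=\ln(8Mr/\delta)=O(\ln(8\nu\Lambda))$ and $T=O((\nu\Lambda)^{1/4}\ln(8\nu\Lambda))$.
\end{IEEEproof}

\noindent The theorem remains valid when $R$ underestimates the size of the solution, at a cost quadratic in $B/R$. This will let us restart the method from a random point for which only a second moment bound is known.

\subsection{Related work}
\noindent The closest earlier result is that of Carmon et al.\ \cite{CJJ20}. They minimize a smooth convex function whose Hessian is stable on balls of radius $r$ with $(R/r)^{2/3}$ linear solves, up to logarithmic factors. Smoothing the mean violation of a linear system with error $\epsilon$ gives $r$ of order $\epsilon$. This yields the bound $(R/\epsilon)^{2/3}$ and, with restarts, $c^{1/3}$. In Theorem~\ref{th-core} the count is also essentially $(R/r)^{2/3}$, but $r$ exceeds the smoothing length $\sqrt\sigma$ by a factor of order $\alpha^{-1/2}$. The lower bound of \cite{CJJ20} does not apply, since we use the individual constraints and change the subproblem through their multipliers.

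\noindent Recent parallel algorithms for separating all points of a data set are given in \cite{KOS26}. That task controls the largest violation, whereas we control the mean. Chen et al.\ \cite{CLLZ25} used nested regularization to go below the exponent $2/3$ in a different setting, reaching $4/7$ for saddle problems with Lipschitz Hessians.

\noindent Several components of \texttt{ANP} are known. Iteration \eqref{eq-iter} is Rockafellar's proximal method of multipliers \cite{Roc76} with an anchor in the style of Halpern \cite{Hal67}. Anchoring is known to give residuals of order $1/t$ \cite{Lie21}. Barriers have been combined with multiplier methods in \cite{PG21,ZDLD25}, and the latter work uses self-concordance of the resulting augmented Lagrangian. Formula \eqref{eq-chks} is a classical smoothing function \cite{Kan96}. Inequalities like \eqref{eq-firm} are commonly used to show that residuals decrease \cite{HY15}. Our analysis keeps the second term of \eqref{eq-firm}, uses it to bound the extrapolation error, and balances that error against \eqref{eq-radius}.

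\section{Minibatch anchored Newton projection method}\label{sec-mini}
\noindent We return to an arbitrary index set $\Omega$. The minibatch algorithm applies \texttt{ANP} to a fresh sample, with $\Lambda$ equal to the sample size.

\begin{center}
\framebox{\parbox{0.93\linewidth}{
\begin{center}\textbf{Algorithm \texttt{M-ANP}}\end{center}
Choose $x^0\in\R^n$, a positive $R\ge\dist(x^0,X^*)$ and a minibatch size $N$. For $k\ge0$ do:
\begin{align*}
&\text{Draw $N$ independent samples from $\pi$ and give each the weight $1/N$.}\\
&\text{On this family, compute }x^{k+1}=\texttt{ANP}(x^k,2^{-k}R,N).
\end{align*}
}}
\end{center}

\subsection{Convergence analysis for feasible systems}
\noindent We must show that the output also nearly satisfies constraints that were not sampled. We use a leave-one-out stability argument \cite{BE02}, as in analyses of minibatch proximal methods \cite{WWS17}.

\begin{lemma}\label{lem-batch}
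Let Assumptions~\ref{as-1}--\ref{as-2} hold. Fix $\bar x$ and $R>0$, and put $D=\dist(\bar x,X^*)$. Let $x^+$ be the output of \texttt{ANP}$(\bar x,R,N)$ on $N$ independent samples with equal weights. Then the call uses at most $(2+D^2/R^2)\,\T(\nu N)$ rounds, and
\[
\EXP{\rho(x^+)^2}\le\frac{25}{16}\cdot\frac{D^2+4R^2}N .
\]
\end{lemma}
\begin{IEEEproof}
Let $x^*$ be the projection of $\bar x$ onto $X^*$, and let $\sigma=R^2/(\nu N)$. Draw one more independent sample, with index $N+1$. For $J\in\{N,N+1\}$, let $\hat x_J$ minimize
\[
F_J(x)=\tfrac12\|x-\bar x\|^2+\sum_{i=1}^Jf_i^\sigma(A_ix).
\]
Then $\hat x_N$ is the point \eqref{eq-target}. Put $s_J^i=p_i^\sigma(A_i\hat x_J)\in K_i$ and $q_J^i=A_i\hat x_J-s_J^i$. By \eqref{eq-prox} and \eqref{eq-bar},
\[
\la q_J^i,A_i(\hat x_J-x^*)\ra=\|q_J^i\|^2+\sigma\la\nabla\phi_i(s_J^i),s_J^i-A_ix^*\ra\ge\|q_J^i\|^2-\sigma\nu .
\]
The optimality condition is $\hat x_J-\bar x+\sum_iA_i^Tq_J^i=0$. Its inner product with $\hat x_J-x^*$ gives
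\begin{equation}\label{eq-energy}
\|\hat x_J-\bar x\|^2+\sum_{i=1}^J\|q_J^i\|^2\le D\|\hat x_J-\bar x\|+J\sigma\nu .
\end{equation}
For $J=N$ the left side equals $\|\hat z\|^2$, so $\|\hat z\|^2\le D^2+2R^2$. Also, $g_\omega(\bar x)\le D$ for every $\omega$. Thus $B^2\le D^2+2R^2$ for every sample, and Theorem~\ref{th-core} gives the number of rounds.

For $J=N+1$, inequality \eqref{eq-energy} gives $\sum_i\|q_{N+1}^i\|^2\le D^2/4+(N+1)\sigma\nu$. Write $q=q_{N+1}^{N+1}$. Since the samples are exchangeable,
\[
\EXP{\|q\|^2}\le\frac{D^2}{4(N+1)}+\sigma\nu\le\frac{D^2+4R^2}{4N}.
\]
Now $\nabla F_N(\hat x_{N+1})=-A_{N+1}^Tq$, so strong convexity gives $\|\hat x_N-\hat x_{N+1}\|\le\|q\|$. It follows that $\dist(A_{N+1}\hat x_N,K_{N+1})\le2\|q\|$. The last sample is independent of $\hat x_N$, and therefore
\[
\EXP{\rho(\hat x_N)^2}\le(D^2+4R^2)/N .
\]
Finally, $\rho$ is $1$-Lipschitz, and Theorem~\ref{th-core} gives $\|x^+-\hat x_N\|^2\le(D^2+2R^2)/(16N)$. Minkowski's inequality yields the claim.
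\end{IEEEproof}

\noindent Without any regularity condition, a single minibatch gives the following sublinear rate.

\begin{theorem}\label{th-sub}
Let Assumptions~\ref{as-1}--\ref{as-2} hold and $R\ge\dist(x^0,X^*)$. The first iteration of \texttt{M-ANP} uses at most $3\T(\nu N)$ rounds, and
\[
\left(\EXP{G(x^1)}\right)^2\le\EXP{\rho(x^1)^2}\le\frac{8R^2}N .
\]
In particular, for $0<\epsilon\le R$, the choice $N=\lceil8R^2/\epsilon^2\rceil$ gives $\EXP{G(x^1)}\le\epsilon$ in $\tilde O(\nu^{1/4}(R/\epsilon)^{1/2})$ rounds.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem-batch} with $D\le R$, and use Jensen's inequality.
\end{IEEEproof}

\begin{remark}
Let $a_\omega$ be examples multiplied by their labels, with $\|a_\omega\|\le1$, that are separated with margin $\tau\in(0,1]$ by a hyperplane through the origin. Apply Theorem~\ref{th-sub} to the constraints $\la a_\omega,x\ra\ge1$, with $x^0=0$ and $R=1/\tau$. The misclassification probability of $x$ is at most $\rho(x)^2$. So any fixed positive expected error is reached in $\tilde O(\tau^{-1/2})$ rounds. The parallel time of the learner of Long and Servedio \cite{LS13} scales as $\tau^{-1}$, and ball acceleration gives $\tau^{-2/3}$.
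\end{remark}

\noindent Under linear regularity we obtain linear convergence, in expectation and in probability.

\begin{theorem}\label{th-lin}
Let Assumptions~\ref{as-1}--\ref{as-3} hold, $R\ge\dist(x^0,X^*)$ and $N=\lceil32c\rceil$. Then the iterates of \texttt{M-ANP} satisfy
\[
\EXP{\dist^2(x^k,X^*)}\le4^{-k}R^2\qquad\forall k\ge0 .
\]
The first $k$ iterations use $kN$ samples and, in expectation, at most $3k\,\T(\nu N)=k\,\tilde O((\nu c)^{1/4})$ rounds. Moreover, $\dist(x^k,X^*)\to0$ almost surely, and for every $\epsilon>0$,
\[
\mathsf{Prob}\left\{\dist(x^l,X^*)\le\epsilon\ \ \forall l\ge k\right\}\ge1-\frac{4^{1-k}R^2}{3\epsilon^2}.
\]
\end{theorem}
\begin{IEEEproof}
Put $D_k=\dist(x^k,X^*)$ and $R_k=2^{-k}R$. Suppose that $\EXP{D_k^2}\le R_k^2$, which holds for $k=0$. Apply Lemma~\ref{lem-batch} conditionally on $x^k$ and take expectations. The expected number of rounds in iteration $k$ is at most $3\T(\nu N)$. By Assumption~\ref{as-3},
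\[
\EXP{D_{k+1}^2}\le c\cdot\frac{25}{16}\cdot\frac{5R_k^2}{32c}\le R_{k+1}^2 .
\]
This completes the induction. Hence $\EXP{\sum_{l\ge k}D_l^2}\le4^{1-k}R^2/3$. The sum is thus finite almost surely, and Markov's inequality gives the last claim.
\end{IEEEproof}

\subsection{Convergence analysis for inconsistent linear systems}
\noindent Theorem~\ref{th-core} does not require feasibility. With a different choice of $\phi_i$, it applies to
\begin{equation}\label{eq-hinge}
G(x)=\sum_{i=1}^N\pi_i(\la a_i,x\ra+b_i)^+,\qquad\|a_i\|\le1 .
\end{equation}
This covers hinge loss minimization and least absolute deviation regression.

\begin{theorem}\label{th-inf}
Suppose that \eqref{eq-hinge} has a minimizer $x^*$ with $\|x^*-\bar x\|\le R$, and that $\rho(\bar x)\le R$. Let $0<\epsilon\le R$, $\Lambda=9R^2/\epsilon^2$ and $\nu=1$. Let $\phi_i$ be the convex conjugate of $v\mapsto-\ln v-\ln(R/\mu-v)-b_iv$. Then \texttt{ANP}$(\bar x,R,\Lambda)$ returns a point $x^+$ with $G(x^+)\le G(x^*)+\epsilon$ in at most $4\T(\Lambda)=\tilde O((R/\epsilon)^{1/2})$ rounds.
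\end{theorem}
\begin{IEEEproof}
Conjugation preserves self-concordance of functions with positive definite Hessian \cite[Section 2.4]{NN94}, so $\phi_i$ is self-concordant on $\R$. The number $y=\mu\phi_i'(s)$ lies in $(0,R)$ and satisfies
\[
s+b_i=\frac\mu{R-y}-\frac\mu y .
\]
Considering the two signs of $s+b_i$, we get $R(s+b_i)^+-y(s+b_i)\le\mu$. Hence, for all real $u$,
\begin{equation}\label{eq-epssub}
y(u-s)\le R(u+b_i)^+-R(s+b_i)^++\mu .
\end{equation}
For $u\in K_i=(-\infty,-b_i]$ this gives \eqref{eq-bar} with $\nu=1$, so Assumption~\ref{as-1} holds.

Apply \eqref{eq-epssub} with $s=\hat s^i$ and $u=\la a_i,x^*\ra$, and average over $i$. Recall that $\A^*\hat y=-\eta(\hat x-\bar x)$, $\A\hat x-\hat s=\eta\hat y$ and $\mu=\eta R^2$. In particular, $\sum_i\pi_i(\hat s^i+b_i)^+\ge G(\hat x)-\eta\|\hat y\|$. We obtain
\[
\eta\la\hat x-\bar x,\hat x-x^*\ra+\eta\|\hat y\|^2\le R\big(G(x^*)-G(\hat x)\big)+\eta R\|\hat y\|+\eta R^2 .
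\]
Therefore
\[
\frac R\eta\big(G(\hat x)-G(x^*)\big)+\|\hat z\|^2\le R\|\hat x-\bar x\|+R\|\hat y\|+R^2\le\tfrac12\|\hat z\|^2+2R^2 .
\]
This gives $\|\hat z\|\le2R$, hence $B\le2R$, and $G(\hat x)-G(x^*)\le2\eta R$. Theorem~\ref{th-core} now bounds the number of rounds and gives $\|x^+-\hat x\|\le\eta R/2$. Since $G$ is $1$-Lipschitz and $3\eta R=\epsilon$, the result follows.
\end{IEEEproof}

\noindent In this case each smoothed projection requires a root of a scalar cubic equation.

\subsection{How much does minibatching help?}
\noindent Consider linear inequalities with unit normals, and put $\bar L=\lambda_{\max}(\EXP{a_\omega a_\omega^T})$, the spectral upper bound on $L$ used in \cite{NN19}. The table lists known upper bounds on the number of rounds per halving of the distance to $X^*$. Minibatches are taken large enough, and logarithmic factors are omitted.

\begin{center}
\begin{tabular}{llc}
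\hline
Method & Main operation in a round & Rounds\\
\hline
Single-sample projection \cite{Pol01,NN19} & one projection & $c$\\
Extrapolated minibatch projection \cite{NN19} & averaged projections & $\bar Lc$\\
Accelerated minibatch gradient \cite{WS21} & averaged projections & $c^{1/2}$\\
Ball acceleration \cite{CJJ20} & linear solve & $c^{1/3}$\\
\texttt{M-ANP} (Theorem~\ref{th-lin}) & linear solve & $c^{1/4}$\\
\hline
\end{tabular}
\end{center}

\noindent Thus alignment of the constraints limits the speedup proved for averaging, but a speedup of order $c^{3/4}$ is available for every linearly regular system of linear inequalities. Other methods remain preferable in two regimes. Accelerated gradient descent with exact gradients takes about $(\bar Lc)^{1/2}$ rounds, which is fewer when $\bar L\ll c^{-1/2}$. Interior point methods take about $\sqrt n$ linear solves \cite{LS14}, which is fewer when $n\ll c^{1/2}$.

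\noindent Our method relies on the structure of the constraints. For general Lipschitz convex functions in high dimension, polynomially many parallel subgradient queries cannot improve on order $(R/\epsilon)^2$ rounds, up to logarithmic factors \cite{BJLLS19}.

\section{Conclusions}\label{sec-concl}
\noindent For a feasible system of convex constraints with $\nu$-self-concordant barriers and a known initial radius, we have shown that $\tilde O((\nu N)^{1/4})$ Newton rounds on a minibatch match, up to a constant, the guarantee for $N$ sequential random projections. This gives the round complexity $\tilde O(\nu^{1/4}(R/\epsilon)^{1/2})$ without regularity, and $\tilde O((\nu c)^{1/4})$ expected rounds per halving under linear regularity. We have not proved that the exponent $1/4$ is optimal, and we have not analyzed rounding errors. The proof uses a fixed Euclidean norm on the multipliers, so it does not give the same rate for the largest violation. Whether that rate can be attained is left open.

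\end{document}
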